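# Stable Fixed-Point RNNs: Sharp Thresholds for State-Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fixed-Point RNN computes a dense linear RNN by iterating a diagonal one, and is stabilized by a bound $\|I-Q\|_2\le q$ on its channel mixer. We ask which state-tracking tasks the converged layer can solve under this bound, and find sharp thresholds. For $q\le1$, no layer with input-dependent parameters solves the $A_5$ or $S_5$ benchmark at all lengths, whatever its width and whatever network decodes its state. For every $q>1$, width ten suffices. Tracking $n\ge5$ objects under swaps is impossible for $q\le1/\sqrt2$, takes width $\Theta(2^{n/2})$ for $1/\sqrt2<q\le1$, and takes width at most $2n$ for $q>1$. We also determine the threshold for every generating alphabet of $A_5$ and $S_5$. It takes exactly five values.

## 1 Introduction

Diagonal linear RNNs are fast but limited in state-tracking (Merrill et al., 2024). Movahedi et al. (2025) obtain dense transitions from diagonal ones through the iteration

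$$h_t^\ell=\Lambda_th_{t-1}^\ell+(I-\Lambda_t)\big(Q_tB_tx_t+(I-Q_t)h_t^{\ell-1}\big),\tag{1}$$

where $\Lambda_t$ is a positive diagonal gate and $Q_t$ mixes channels. Their design rule is $\|I-Q_t\|_2<1$, and their main benchmarks are the word problems of $A_5$ and $S_5$.

An unconstrained dense RNN solves these problems with permutation matrices. The limit of (1) is dense, but it inherits a constraint from the design rule. This raises two questions:

1. How large must $\|I-Q_t\|_2$ be for the limit to track a given group?
2. When the rule permits a solution, what does it cost in width and in mixer structure?

**Summary.** We answer both for one layer whose parameters depend on the input.

1. We compute the critical mixer norm for every alphabet of $A_5$ and $S_5$, for swaps and 3-cycles of $n\ge5$ objects, and for the full alphabet of every non-solvable group (Thm. 3.2).
2. We show that under the design rule, swaps require exponential width and exponentially many Householder factors. Any relaxation to $q>1$ restores linear width, with an iteration that still converges (Thm. 3.3).
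3. The lower bounds apply to every linear RNN whose eigenvalues have positive real part. They sharpen known qualitative eigenvalue conditions for state-tracking to optimal angles (Sec. 4).

## 2 Background

**State-Tracking.** A *task* $(G,\Sigma)$ is a finite group with a generating alphabet $\Sigma\subseteq G$. The usual benchmarks take $\Sigma=G$. A linear RNN of width $d$ has an initial state $h_0\in\mathbb R^d$ and updates $h_t=A_{x_t}h_{t-1}+b_{x_t}$ in exact arithmetic. It *tracks* the task if a tame decoder $D$ satisfies

$$D(h_t,x_t)=[w]:=x_t\cdots x_1\qquad\text{for every nonempty word }w=x_1\dots x_t .$$

*Tame* means definable in an o-minimal expansion of the real exponential field. This includes all finite networks built from affine maps, products, ReLU, SiLU, softmax, normalization and argmax (Wilkie, 1996). We assume neither a margin nor bounded states. Some restriction on $D$ is needed, because one real number can store the whole word.

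**Fixed-Point RNN.** An *FP-RNN* assigns to each letter $a$ a diagonal gate $\Lambda_a$ with entries in $(0,1)$, a mixer $Q_a$ and an input vector. Its *mixer norm* is $\max_a\|I-Q_a\|_2$. We require $M_a=(I-\Lambda_a)(I-Q_a)$ to have spectral radius below one, which is automatic at mixer norm at most one.

The iteration matrix of (1) is block triangular with diagonal blocks $M_{x_t}$, so (1) converges on every word. Its limit is a linear RNN with

$$A_a^{-1}=I+\Delta_aQ_a,\qquad \Delta_a=\Lambda_a^{-1}-I,\qquad M_a=I-\Lambda_aA_a^{-1}.\tag{2}$$

**Related Works.** Grazzi et al. (2025) show that, at finite precision, parity needs an eigenvalue outside $[0,\infty)$ and counting modulo three needs a non-real one. They track swaps with one reflection per token. Siems et al. (2025) and Howe (2026) study products of reflections, and Shakerinava et al. (2026) characterize diagonal stacks.

The closest work is Rochau (2026), who characterizes bounded continuous trackers by quotients of finite orthogonal groups and finds the least block sizes for $A_5$ and $S_5$. These results do not determine how small the eigenvalue angles can be at arbitrary width, which is the quantity that the mixer norm controls.

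Finite linear groups with nearly scalar elements go back to Frobenius and Blichfeldt (1917); see also Guralnick and Tiep (2010). Our split into projective and symplectic cases follows Feit and Tits (1978). Related arguments for generators with few eigenvalues appear in Freedman et al. (2002) and Larsen et al. (2005). Our matrices for swaps are the Majorana braiding operators (Ivanov, 2001).

## 3 The Critical Mixer Norm

### 3.1 From Mixer Norm to Eigenvalue Angle

> **Lemma 3.1.** (a) At mixer norm at most $q\in(0,1]$, every eigenvalue $\lambda$ of every $A_a$ satisfies $|\arg\lambda|<\arcsin q$.
>
> (b) Let unitary $k\times k$ matrices $U_a$ generate a finite group $K$, and let $U_a\mapsto a$ extend to a homomorphism $K\to G$. Suppose their eigenvalues have arguments in $[-\theta,\theta]$, where $\theta<90^\circ$. Then for every $q>\sin\theta$, an FP-RNN of width $2k$ and mixer norm at most $q$ tracks $(G,\Sigma)$. Proof in App. A.1.

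Part (a) rules out representing a swap by a reflection. Part (b) offers a way around this: the layer can track a larger group in which the letters lift to small rotations.

### 3.2 The Thresholds

> **Theorem 3.2.** For each task below, an FP-RNN of mixer norm at most $q$ that tracks it exists if and only if $q>q^*$. Moreover, every task is tracked for $q>1$, and no task with non-solvable $G$ is tracked for $q\le\sin36^\circ$. Proof in App. A.2 and A.3.

| Group | Non-identity letters | $q^*$ |
|---|---|---|
| $A_5$ | 5-cycles from one conjugacy class | $\sin36^\circ\approx0.588$ |
| $S_n$, $n\ge5$ | swaps | $\sin45^\circ\approx0.707$ |
| $A_n$ or $S_n$, $n\ge5$ | 3-cycles, possibly with swaps | $\sin60^\circ\approx0.866$ |
| $A_5$ | 3-cycles and one class of 5-cycles | $\sin60^\circ$ |
| $A_5$ | both classes of 5-cycles, possibly with 3-cycles | $\sin72^\circ\approx0.951$ |
| $A_5$ or $S_5$ | any other generating alphabet | $1$ |
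| any non-solvable $G$ | all elements | $1$ |

An alphabet need not contain every element of a listed type. The standard benchmarks lie exactly on the boundary of the design rule. For $A_5$, the fifteen involutions are the only obstacle.

### 3.3 Width and Mixer Structure

> **Theorem 3.3.** Let $n\ge5$ and let $\Sigma$ be a set of swaps generating $S_n$.
>
> (a) For $1/\sqrt2<q\le1$, the least width $d$ of a tracking FP-RNN of mixer norm at most $q$ satisfies
> $$2^{\lceil n/2\rceil-1}\le d\le2^{\lfloor n/2\rfloor+1}.$$
> For $q>1$ it is at most $2n$.
>
> (b) Every tracking FP-RNN of mixer norm at most one has $\operatorname{rank}(I-Q_a)\ge2^{\lceil n/2\rceil-3}$ for all $a\in\Sigma$.
>
> (c) An FP-RNN with symmetric mixers and mixer norm at most one tracks no non-trivial group. Proof in App. A.4.

A product of $r$ Householder factors has $\operatorname{rank}(I-Q)\le r$, so (b) bounds the number of factors from below. Part (c) covers the other two structures of Movahedi et al., diagonal plus low rank and Kronecker, which they parametrize symmetrically.

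## 4 Linear RNNs with Narrow Transitions

Call a matrix *narrow* if its spectrum lies in an open half-plane whose boundary passes through zero. By Lemma 3.1, mixer norm at most one makes all transitions narrow. Write $\mu_r$ for the $r$-th roots of unity. A *transvection* of a symplectic space over $\mathbb F_2$ is a map $x\mapsto x+\langle x,v\rangle v$ with $v\ne0$.

> **Theorem 4.1.** Let $G$ have a unique minimal normal subgroup, and let that subgroup be non-abelian. Suppose a linear RNN of width $d$ with narrow transitions tracks $(G,\Sigma)$.
>
> Then there is a finite irreducible unitary group $K$ of degree at most $d$, generated by scalars and elements $U_a$, with a homomorphism $\phi:K\to G$ that kills scalars and sends $U_a$ to $a$. Counting multiplicities, $\operatorname{spec}A_a$ contains a scalar multiple of $\operatorname{spec}U_a$. One of the following holds.
>
> **(P)** The kernel of $\phi$ consists of scalars.
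>
> **(C)** The degree is a prime power $p^m$, and $\phi$ factors through the image of a homomorphism $K\to\mathrm{Sp}_{2m}(p)$, $U_a\mapsto g_a$. Each $g_a\ne1$ has one of three types:
> 1. $p=2$, $g_a$ is a transvection, and $U_a$ has eigenvalues $c,ic$, each of multiplicity $2^{m-1}$.
> 2. $p=2$, $g_a$ has order 3, and $\operatorname{spec}U_a$ contains two points of a coset of $\mu_3$.
> 3. $p$ is odd, $g_a$ has order $p$, and $\operatorname{spec}U_a$ contains $(p+1)/2$ points of a coset of $\mu_p$.
>
> Proof in App. B.

The theorem says that extra dimensions, non-normal transitions and input terms cannot shrink the required angles. The arguments of App. A.3 and A.4 therefore apply beyond FP-RNNs.

A linear RNN whose eigenvalues all have positive real part cannot track $A_5$ on its full alphabet. If it tracks $S_n$ under swaps, $n\ge5$, it has width at least $2^{\lceil n/2\rceil-1}$ and an eigenvalue at angle at least $45^\circ$. The unitary trackers of App. A.2 attain the two limiting angles, $90^\circ$ and $45^\circ$.

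## 5 Discussion

The lower bounds concern one converged layer, exact arithmetic and all sequence lengths. They extend to short convolutions (App. B.4). They do not cover stacked layers or the hidden state dependence used in FP-Mamba, so they do not contradict its experiments. They do give a structural reason to add that dependence. Rounding is also outside the model, and can itself create periodic behavior (Petty et al., 2026).

Our constructions for $q\le1$ store the answer in the direction of a geometrically decaying state, which an implementation would have to rescale. The construction for $q>1$ has finitely many states and needs no rescaling. It suggests constraining the spectral radius of $M_a$ in place of the norm of $I-Q_a$. We do not bound its number of iterations.

We leave the remaining alphabets of $A_n$ and $S_n$, $n\ge6$, unclassified. The minimal polynomials computed by Prasad et al. (2025) are relevant to case (P) there.

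**Conclusion.** The stability rule of Fixed-Point RNNs excludes exact solutions to their main benchmarks by a single linear layer, and admits swaps only at exponential width. Both effects disappear once the mixer norm may exceed one.

# Appendices

Besides textbook representation theory and cell decomposition (van den Dries, 1998), we use three published facts.

- **Feit–Thompson and Burnside.** The order of a non-abelian finite simple group is even and has at least three prime divisors.
- **Schreier's conjecture**, known from the classification of finite simple groups. The outer automorphism group of a finite simple group is solvable.
- **Blichfeldt (1917).** In a finite primitive complex linear group, an element with one eigenvalue at angle at most $60^\circ$ from all its other eigenvalues is scalar.

We also use a classical observation. Suppose an invertible operator cyclically permutes $r\ge2$ independent non-zero subspaces, over an algebraically closed field whose characteristic does not divide $r$. On their sum it is conjugate to its multiple by any $\zeta\in\mu_r$: scale the $j$-th subspace by $\zeta^j$. So its spectrum contains a coset of $\mu_r$, which a narrow matrix cannot have. Applying this to weight spaces and to systems of imprimitivity gives:

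**(F)** A narrow unitary commutes with every finite abelian unitary group that it normalizes. An irreducible group generated by narrow matrices is primitive.

## A The Critical Mixer Norm (Sec. 3)

### A.1 Proof for Lemma 3.1 (Norm and angle)

(a) Let $\Delta Qv=\mu v$ with $\|v\|=1$. Then $\mu=v^*Qv/v^*\Delta^{-1}v$. The denominator is positive and $|1-v^*Qv|\le q$. Hence $\mu=0$ or $|\arg\mu|\le\arcsin q$, and so $|\arg(1+\mu)|<\arcsin q$. Now use (2).

(b) We may assume $q<1$. Regard $U_a$ as a real orthogonal matrix, take zero input vectors, and set

$$\Delta_a=\delta I,\qquad Q_a=\cos\theta\,U_a^{-1}-\delta^{-1}I .$$

For $|\alpha|\le\theta$ we have $|1-e^{i\alpha}\cos\theta|\le\sin\theta$. Thus $\|I-Q_a\|_2\le\sin\theta+\delta^{-1}\le q$ for large $\delta$.

By (2), $A_a=U_a/(\delta\cos\theta)$. Choose $h_0$ with trivial stabilizer in $K$. The decoder outputs the image in $G$ of the element $U\in K$ that maximizes $\langle Uh_0,h_t\rangle$. ∎

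### A.2 Proof for Theorem 3.2 (Constructions)

**The group $A_5$.** Identify $A_5$ with the rotations of the icosahedron. The 3-cycles rotate by $120^\circ$. The two classes of 5-cycles rotate by $72^\circ$ and $144^\circ$, and an outer automorphism exchanges them.

A rotation by $\alpha$ has a lift to $SU(2)$ with eigenvalues $e^{\pm i\alpha/2}$, and all lifts lie in a group of order 120. Lemma 3.1(b) gives the bounds $\sin36^\circ$, $\sin60^\circ$ and $\sin72^\circ$ at width four.

**Swaps and 3-cycles.** Let $\gamma_1,\dots,\gamma_n$ be anticommuting Hermitian unitaries acting irreducibly in dimension $2^{\lfloor n/2\rfloor}$. Put

$$U_{ij}=(I+\gamma_i\gamma_j)/\sqrt2 .$$

The matrix $\gamma_i\gamma_j$ is traceless and squares to $-I$. So $U_{ij}$ has eigenvalues at $\pm45^\circ$ and determinant one.

Conjugation by $U_{ij}$ sends $\gamma_i\mapsto-\gamma_j$ and $\gamma_j\mapsto\gamma_i$, and fixes the other generators. The group generated by the $U_{ij}$ therefore permutes the pairs $\{\pm\gamma_i\}$, with $U_{ij}$ acting as $(i\,j)$. This group is finite, because an element fixing every $\gamma_i$ is a scalar of determinant one.

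A 3-cycle lifts to

$$U_{ij}U_{jk}=\tfrac12(I+\gamma_i\gamma_j+\gamma_j\gamma_k+\gamma_i\gamma_k).$$

The last three terms anticommute and square to $-I$, so the eigenvalues lie at $\pm60^\circ$. Lemma 3.1(b) gives the bounds $\sin45^\circ$ and $\sin60^\circ$ at width $2^{\lfloor n/2\rfloor+1}$.

**Any task, $q>1$.** We use two gate scales, in the manner of Fisher and Fuller (1958). Let $\rho$ be a faithful orthogonal representation of $G$ of degree $n$. Write $O=\rho(a)^{-1}$, take zero input vectors, and for $0<s<1$ set

$$C_a=\begin{pmatrix}I&O-I\\ I-O^{-1}&O+O^{-1}-I\end{pmatrix},\qquad\Lambda=s\begin{pmatrix}I&0\\0&I/9\end{pmatrix},\qquad Q_a=\Delta^{-1}(C_a-I).$$

Then $A_a=C_a^{-1}$ maps $(v,v)$ to $(\rho(a)v,\rho(a)v)$. It tracks the task from any $(v,v)$ with trivial stabilizer. As $s\to0$ we have $Q_a\to0$, so the mixer norm is eventually below $q$.

It remains to check convergence. For an eigenvalue $z$ of $O$, the corresponding $2\times2$ block of $\Lambda C_a/s$ has determinant $1/9$ and trace

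$$1+(2\operatorname{Re}z-1)/9\in[2/3,\,10/9].$$

Its eigenvalues are therefore real and lie in $[1/9,1]$. Hence $M_a=I-\Lambda C_a$ has spectral radius below one. ∎

### A.3 Proof for Theorem 3.2 (Lower bounds)

Let $0<q\le1$. Theorem 4.1 applies to $A_n$ and $S_n$ for $n\ge5$. Write $\operatorname{arc}(U)$ for the length of the shortest arc containing the spectrum of $U$. Lemma 3.1(a) gives

$$\operatorname{arc}(U_a)<2\arcsin q\le180^\circ\qquad\text{for all }a.$$

For each task it suffices to find a letter with $\operatorname{arc}(U_a)\ge2\arcsin q^*$, or a contradiction.

**Letters of order 2.** In case (P), $U_a$ is non-scalar with scalar square, so it has eigenvalues $\pm c$. This is impossible. Thus (C) holds, $g_a$ has type 1, and the arc is $90^\circ$.

All conjugates of $a$ are then images of transvections. Transvections along $v$ and $v'$ commute if $\langle v,v'\rangle=0$, and otherwise have a product of order 3. Since $(12)(34)\cdot(23)(45)$ has order 5, no letter is a double transposition. This excludes all alphabets of $A_5$ that contain an involution.

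**Letters of order 3.** In both (P) and (C), the spectrum of $U_a$ contains two points of a coset of $\mu_3$. The arc is at least $120^\circ$.

**Letters of order 5.** In (C) we have $p=5$, and the arc is at least $144^\circ$. In (P) it is $72^\circ$ or $144^\circ$. If $a,b$ lie in different classes of $A_5$, then in (P) the matrix $U_b$ is conjugate to a multiple of $U_a^2$. So one of the two arcs is $144^\circ$.

**Other alphabets of $S_5$.** Some letter $a$ is an odd permutation. We show that (P) fails for each possible cycle type.

- Swaps were treated above.
- A 4-cycle normalizes a subgroup of order 5 without centralizing it. The preimage of that subgroup is cyclic modulo scalars, hence abelian. This contradicts (F).
- If $a$ has order 6, the spectrum of $U_a$ lies in three consecutive points of a coset of $\mu_6$ and contains two adjacent ones. Since $K$ is primitive by (F), this contradicts Blichfeldt's theorem.

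So (C) holds, and $p=2$ because $a$ has even order. Every letter then has order at most 3 and is not a double transposition. Only swaps, 3-cycles and the identity remain.

**Full alphabets.** A non-solvable $G$ has a subgroup with a non-abelian simple quotient $S$. Keeping one letter above each element of $S$ gives a tracker of $(S,S)$. Since $S$ has an involution, (C) holds with $p=2$. All elements of $S$ then have order at most 3, so $|S|$ has at most two prime divisors. This is impossible.

**The universal bound.** Pass to a smallest non-solvable quotient of $G$, keeping one letter per image. This quotient satisfies the hypothesis of Theorem 4.1. Some $U=U_a$ is non-scalar, and it remains to see that $\alpha=\operatorname{arc}(U)\ge72^\circ$. This bound for primitive groups is known (see Robinson, 1990), and we include the argument.

Suppose $\alpha<72^\circ$, and rotate the spectrum so that its extreme arguments are $0$ and $\alpha$. By Blichfeldt's theorem, all arguments lie in $[0,12^\circ)\cup(60^\circ,72^\circ)$. Then $U^5$ has the eigenvalue 1, and all its eigenvalues lie within $60^\circ$ of it. So $U^5$ is scalar, which contradicts $0<5\alpha<360^\circ$. ∎

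### A.4 Proof for Theorem 3.3 (Width and rank)

(a) The upper bounds are in App. A.2. For $q\le1$, App. A.3 shows that (C) holds with $p=2$, and that each swap $(j\;j{+}1)$ is the image of a transvection along some $v_j$.

The orders of the products of these swaps force $\langle v_j,v_k\rangle=1$ exactly when $|j-k|=1$. The Gram matrix is thus the adjacency matrix of a path on $n-1$ vertices. Its rank over $\mathbb F_2$ is $2\lfloor(n-1)/2\rfloor$. Hence $m\ge\lceil n/2\rceil-1$, and $d\ge2^m$.

(b) Fix $a$ and let $r=\operatorname{rank}(I-Q)$. The matrix $A^{-1}$ is similar to

$$C=I+\Delta^{1/2}Q\Delta^{1/2}=P+iH,$$

where $P$ is positive definite and $H$ is Hermitian. The real skew-symmetric matrix $iH$ has rank at most $2r$, so $H$ has at most $r$ positive eigenvalues.

Compress $P$ and $H$ to the sum of the generalized eigenspaces of $C$ for eigenvalues with positive imaginary part. Call the results $P'$ and $H'$, and let $\sigma_j$ be the eigenvalues of $P'^{-1/2}H'P'^{-1/2}$. At most $r$ of the $\sigma_j$ are positive.

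For $s\in[0,1]$, the spectrum of $P'+isH'$ lies in the right half-plane. The sum of its principal arguments and $\sum_j\arctan(s\sigma_j)$ are both continuous arguments of its determinant, and both vanish at $s=0$. They are therefore equal. Taking $s=1$ and adding the conjugate eigenvalues gives

$$\sum_{\lambda\in\operatorname{spec}A}|\arg\lambda|\le r\pi .$$

Type 1 supplies $2^{m-1}$ disjoint pairs of eigenvalues with ratio $i$. Each pair contributes at least $\pi/2$ to the sum. So $r\ge2^{m-2}$.

(c) Here $C$ is symmetric positive definite, so $A_a$ has positive eigenvalues. The state after the word $a^t$ is then a linear combination of functions $t^je^{ct}$ with real $c$. Its decoded value extends to a definable function of real $t$ with finite range, which is eventually constant. Hence $a=1$ for every letter. ∎

## B Linear RNNs with Narrow Transitions (Sec. 4)

We prove Theorem 4.1 in three steps. We pass to a finite field while retaining eigenvalue ratios, isolate one tensor factor, and classify the narrow operators on it.

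### B.1 Passing to a Finite Field

Put $\hat A_a=\begin{pmatrix}A_a&b_a\\0&1\end{pmatrix}$, let $\hat A_w$ be the product along a word $w$, and let $\hat h_0=(h_0,1)$. The decoder ignores the last coordinate.

Set $N=|G|\,(d^2)!$. Let $R\subset\mathbb C$ be the ring generated by:

- the entries of the $\hat A_a^{\pm1}$ and the eigenvalues of the $A_a$;
- the roots of unity $\mu_N$ and the number $1/N$;
- the inverses of all non-zero numbers $\lambda'-\zeta\lambda$, where $\lambda,\lambda'\in\operatorname{spec}A_a$ and $\zeta\in\mu_N$.

Reduce modulo a maximal ideal. Since $R$ is finitely generated, the residue field $\mathbb F$ is finite. Its characteristic $\kappa$ does not divide $N$. Let $u_a$ be the reduction of $\hat A_a$, and let $K$ be the group they generate.

**(T)** Let $\Omega$ be a multiset in $\mu_N$. If the reduction of $\operatorname{spec}A_a$ contains a multiple of the reduction of $\Omega$, then $\operatorname{spec}A_a$ contains a multiple of $\Omega$.

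Indeed, we may assume $1\in\Omega$, so that the multiplier is the reduction of an eigenvalue $\lambda$. By the choice of $R$, an eigenvalue congruent to $\zeta\lambda$ equals $\zeta\lambda$.

**Claim.** The assignment $u_a\mapsto a$ extends to a homomorphism $\phi:K\to G$.

The pairs $(u_w,[w])$ form a subsemigroup of the finite group $K\times G$, hence a subgroup. So $J=\{[w]:u_w=I\}$ is normal in $G$. It suffices to show $g^2=1$ for all $g\in J$. Then $J$ is abelian, and so it is trivial by the hypothesis on $G$.

Let $M=\hat A_w$ reduce to $I$, let $g=[w]$, and let $x$ be the last letter of $w$. Adjoin the eigenvalues of $M$ to $R$ and choose a maximal ideal above the given one. These eigenvalues are units congruent to 1, and so is every element of the multiplicative group $\Gamma$ that they generate. The torsion subgroup of $\Gamma$ therefore has order $e$, a power of $\kappa$.

Since $M$ is real, the phases $(\lambda/\bar\lambda)^e$ of the eigenvalues of $M^{2e}$ lie in the torsion-free group $\Gamma^e$. Take the real Jordan decomposition $M^{2e}=YP$. The factors commute, $Y$ is semisimple with these phases as eigenvalues, and $P$ has positive eigenvalues.

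By Kronecker's theorem, the closure $\mathbb T$ of the powers of $Y$ is a connected torus, and the powers along any infinite arithmetic progression are dense in it. As a compact linear group, $\mathbb T$ is a real algebraic set. The function

$$F(y,t)=D(yP^t\hat h_0,x)$$

on $\mathbb T\times[0,\infty)$ is thus definable.

For each $y$, it takes a constant value $F_\infty(y)$ for all $t$ beyond a definable bound $t_0(y)$. Cell decomposition gives a non-empty open subset of $\mathbb T$ on which $F_\infty$ is constant and $t_0$ is bounded. This subset contains $Y^k$ for arbitrarily large $k$ in each residue class modulo $|G|$.

Since $F(Y^k,k)=g^{2ek}$, the classes $0$ and $1$ give $g^{2e}=1$. As $\kappa\nmid|G|$, we get $g^2=1$. This proves the claim.

### B.2 Isolating a Tensor Factor

Let $S=[S,S]$ be the minimal normal subgroup of $G$. We use the following twice.

**(∗)** If normal subgroups of $K$ have solvable intersection, one of them lies in $\ker\phi$.

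Otherwise each image contains $S$. So does the image of their iterated commutator, which lies in the intersection.

The kernels of $K$ on the composition factors of $\overline{\mathbb F}^{\,d+1}$ have unipotent intersection. By (∗), $\phi$ factors through the action on one factor $V$. Since $\dim V\ge2$, it is a factor of the submodule $\overline{\mathbb F}^{\,d}$. Replace $K$ by its image on $V$, and let $Z$ be its subgroup of scalars.

By (T), no $u_a$ has a coset of $\mu_r$, $2\le r\le d$, in its spectrum. So no $u_a$ cyclically permutes two or more independent subspaces of any of its subquotients. By Clifford's theorem, every normal subgroup of $K$ acts homogeneously on $V$. In particular, abelian normal subgroups are scalar.

Let $L_i/Z$ be the minimal normal subgroups of $K/Z$, and put $L_0=\prod_i L_i$. The centralizer of $L_0$ is $Z$, since otherwise it would contain some $L_i$, making $L_i$ abelian. The elements acting trivially on all $L_i/Z$ thus form a group which, modulo $Z$, embeds in $\operatorname{Hom}(L_0/Z,Z)$. This group is solvable. By (∗), $\phi$ factors through the conjugation action on a single $L/Z$.

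Write $V=W\otimes W'$, with $L$ irreducible on $W$ and trivial on $W'$. Every $k\in K$ has the form $k_W\otimes k_{W'}$, and $k_W$ determines $\phi(k)$. The spectrum of $k$ contains a multiple of that of $k_W$, with multiplicities. There are two cases.

**$L/Z$ is non-abelian.** It is a product of simple groups, which $K$ permutes transitively. Their preimages commute, because the commutator map between two of them is a bimultiplicative map from perfect groups to $Z$. Thus $W$ is a tensor product of corresponding spaces of dimension at least two.

Suppose $u_a$ permutes $r\ge2$ of these spaces cyclically. After identifying them, it has a tensor factor

$$v_1\otimes\dots\otimes v_r\mapsto Bv_r\otimes v_1\otimes\dots\otimes v_{r-1}.$$

Take an eigenvector $e_1$ of $B$, and an eigenvector $e_2$ modulo $e_1$. Consider the $r$ tensors with one factor $e_2$ and all other factors $e_1$. Modulo $e_1^{\otimes r}$, they span independent lines that are cyclically permuted. This is impossible, so $L/Z$ is simple.

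The group that $K$ induces on $L/Z$ is then almost simple and maps onto $G$. Its proper quotients are solvable by Schreier's conjecture, so it is isomorphic to $G$. Hence $\ker\phi$ acts trivially on $L/Z$. Since $\operatorname{Hom}(L/Z,Z)=1$, it centralizes $L$ and is scalar on $W$. This will be case (P).

**$E=L/Z$ is an elementary abelian $p$-group.** The center of $L$ is $Z$, so commutators define a non-degenerate alternating form on $E$, preserved by $K$. Thus $|E|=p^{2m}$, coset representatives form a basis of $\operatorname{End}W$, and $\dim W=p^m$. The projective image of $K$ on $W$ has order dividing $p^{2m}|\mathrm{GL}_{2m}(p)|$, which divides $(d^2)!$. This will be case (C).

**Returning to $\mathbb C$.** In both cases the projective image has order dividing $N$. Replace $K$ by the group of all determinant-one multiples of the $k_W$, and do the same for $L$ and $Z$.

The order of this group is prime to $\kappa$. By Brauer lifting, it has a faithful irreducible unitary representation whose eigenvalues are the lifts of those on $W$. Choose the lift of roots of unity to invert reduction on $\mu_N$, and let $U_a$ correspond to $u_a$. The ratios of eigenvalues of $U_a$ lie in $\mu_N$, so (T) gives the spectral containment in Theorem 4.1. In particular, $U_a$ is narrow.

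### B.3 The Three Types in Case (C)

Let $U=U_a$ induce $g$ on $E$. The preimage in $L$ of a totally isotropic subspace is abelian. So by (F), $g$ fixes every invariant totally isotropic subspace pointwise, and $U$ commutes with its preimage.

Let $E_0$ be the generalized fixed space of $g$. A minimal invariant subspace of $E_0^\perp$ cannot be totally isotropic, so it is non-degenerate. Hence

$$E=E_0\perp E_1\perp\dots\perp E_s,$$

with $g$ irreducible and non-trivial on $E_j$ for $j\ge1$. Correspondingly $W=\bigotimes W_j$ and $U=\bigotimes U_j$, and each $U_j$ is narrow.

**The factors with $j\ge1$.** We use a multiplicity count of Hall–Higman type. Let $r$ be the order of $g$ on $E_j$. Then $r\ge3$, because $\dim E_j\ge2$. Since $g$ generates a field of endomorphisms, $\langle g\rangle$ acts freely on $E_j\setminus\{0\}$.

Conjugation by $U_j^r$ multiplies the preimage of $E_j$ by a $g$-invariant character, which must be trivial. So we may scale $U_j$ to have $U_j^r=I$. As a representation of $\mathbb Z/r$, the space $\operatorname{End}W_j$ is then the trivial representation plus a multiple of the regular one.

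Let $m_k$ be the multiplicity of $e^{2\pi ik/r}$ in $U_j$. The last statement says that $\sum_km_k^2-\sum_km_km_{k+l}=1$ for $l\not\equiv0\pmod r$. Equivalently,

$$\sum_{k\in\mathbb Z/r}(m_k-m_{k+l})^2=2 .$$

Some $m_k$ vanishes, since $U_j$ is narrow. Taking $l=1$ shows that $(m_k)$ is the indicator of a cyclic interval of length $\dim W_j\ge2$. Taking $l=2$ shows that its complement has length one.

So $U_j$ has $r-1$ distinct $r$-th roots of unity as its eigenvalues. Narrowness forces $r=3$. Then $\dim W_j=2$ and $p=2$.

**The factor $j=0$.** Put $\nu=g-1$ on $E_0$, so that $\ker\nu=(\operatorname{im}\nu)^\perp$. If $\nu v\ne0$ and $\nu^2v=0$, then the plane spanned by $v$ and $\nu v$ is invariant and not fixed pointwise. Therefore

$$\langle v,\nu v\rangle\ne0.\tag{3}$$

If $\nu^2\ne0$, choose $w$ with $\nu^2w\ne0$ and $\nu^3w=0$. Then $v=\nu w$ violates (3), because $v\in\operatorname{im}\nu$ and $\nu v\in\ker\nu$. So $\nu^2=0$. Invariance of the form now shows that $\langle v,\nu w\rangle$ is symmetric in $v$ and $w$.

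Suppose $\nu v\ne0$, and take $x\in L$ above $v$. The element $y=U_0^{-1}x^{-1}U_0x$ lies above $\nu v$, so it commutes with $U_0$. By (3), $x^{-1}yx=\omega y$ for a primitive $p$-th root of unity $\omega$. Induction gives

$$x^{-k}U_0x^k=\omega^{k(k-1)/2}\,U_0y^k.\tag{4}$$

Recall that $x^p$ is scalar. We evaluate (4) on a common eigenvector of $U_0$ and $y$.

- If $p$ is odd, then $k=p$ gives $y^p=I$. So $\operatorname{spec}U_0$ contains $c\,\omega^{k(k-1)/2+bk}$ for some $b,c$ and all $k$. The exponent takes $(p+1)/2$ values modulo $p$. There are no factors with $j\ge1$, so $g$ has type 3.
- If $p=2$, then $k=2$ gives $y^2=-I$. So $U_0$ has two eigenvalues with ratio $i$. The function $v\mapsto\langle v,\nu v\rangle$ is additive, and by (3) it vanishes only on $\ker\nu$. Hence $\nu$ has rank one, and $g$ is a transvection on $E_0$.

**Combining the factors for $p=2$.** Put $\xi=e^{2\pi i/3}$. Neither $\{1,\xi\}\cdot\{1,\xi\}$ nor $\{1,i\}\cdot\{1,\xi\}$ lies in an open half-plane through zero. So $g$ is non-trivial on at most one $E_j$. If $j\ge1$, it has type 2.

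If $j=0$, then $E=E_0$, and $U$ commutes with all elements above $\ker\nu=(\nu v)^\perp$. Their commutant in $\operatorname{End}W$ is spanned by $I$ and $y$. Thus $U$ is scalar on each of the two eigenspaces of $y$. These are exchanged by $x$, so each has dimension $2^{m-1}$. This is type 1, and Theorem 4.1 is proved. ∎

### B.4 Short Convolutions

Suppose the parameters depend on the last $k+1$ tokens. Fix a word $c$ of length $k$ and start from the state after $c$. Apply App. B.1 to the matrices of words ending in $c$, with all window matrices included in $R$.

Let $T_1$ and $T_2$ be the matrices of $a^kc$ and $a^{k+1}c$. Then $T_1^{-1}T_2$ is conjugate to the matrix of the constant window $a^{k+1}$, and its reduction maps to $a$. Take these reductions as the $u_a$. App. B.2 and B.3 apply unchanged, so Theorem 4.1 and the lower bounds hold with the constant-window parameters in place of $A_a$ and $Q_a$.
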